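\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\Sym}{\mathbb S}
\newcommand{\U}{\mathcal U}
\newcommand{\OO}{\mathcal O}
\newcommand{\X}{\mathcal X}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{\sc Optimal Reliability for Thermo-Elastoplastic Components in the Stabilized Load Cycle}
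\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bittner and Gottschalk proved that shapes of minimal failure probability exist when the component obeys stationary linear thermoelasticity. We extend their theorem to three-dimensional, rate-independent thermo-elastoplasticity with linear kinematic hardening, temperature-dependent yield stresses and transient heat conduction. The loads are periodic, of any size and not necessarily proportional. The state is the stabilized cycle, and the objective functionals may depend on the whole hysteresis loop at each point of the volume and of the surface. The deformation maps that define the shapes need a bound in $C^{2,1}$ instead of $C^{4,\alpha}$. Schauder estimates are not available, since the stabilized displacement can fail to lie in $H^2_{loc}$ for smooth data. We prove instead that its oscillating strain has strictly more than half a tangential derivative. It follows that the hysteresis loops have boundary values which depend continuously on the shape in every $L^q$, $q<\infty$. As an application, the optimal reliability problem for low cycle fatigue is solved without Neuber's approximation.
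\end{abstract}

\section{Introduction}

Cracks caused by low cycle fatigue (LCF) start at the surface of a component. In the probabilistic model of Gottschalk and Schmitz \cite{GS}, the probability of failure is therefore governed by a surface integral of a function of the strain amplitude. Such an integral has no meaning for a general displacement of finite energy. Bittner and Gottschalk \cite[Theorem 7.5]{BG} used uniform Schauder estimates to obtain optimal shapes for functionals of this kind. Their state equation is stationary linear thermoelasticity, and their shapes are uniformly $C^{4,\alpha}$ deformations of a baseline design. Gottschalk and Reese \cite{GR} later treated Pareto optimality for elasticity coupled to a potential flow. Privat, Robin and Sigalotti \cite{PRS} treated boundary functionals under a bound on the reach. The state equations in these works are linear and elliptic.

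LCF, however, is driven by alternating plastic flow. In \cite{GS,BG} the plastic strain is estimated afterwards from the elastic stress by Neuber's rule. The alternative of solving a thermo-elastoplastic problem is named in \cite[Section 2.3]{BG}, but the existence theorem there does not cover it.

This paper proves the existence theorem for such a state equation. We consider the time-periodic response, or \emph{stabilized cycle}, of a body with linear kinematic hardening and finitely many yield surfaces whose radii depend on the temperature. Theorem \ref{thm:main} states that every volume or surface functional of the local hysteresis loop has a minimizer among uniformly $C^{2,1}$ deformations of a baseline design, provided its integrand is lower semicontinuous and bounded below. If the integrand is continuous and of polynomial growth, the functional is finite and continuous. No smallness of the loads or largeness of the hardening is required, and no viscosity or gradient term is added. The theorem of \cite{BG} corresponds to the case without yield surfaces, see Remark \ref{rem:BG}.

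Optimal shapes in plasticity have been studied by Hlav\'a\v cek \cite{Hl} and Pi\v stora \cite{Pi}, among others. These works use functionals that are defined for weak solutions, such as volume integrals of the yield function. Boundary regularity with hardening is known for the initial value problem on a finite time interval, by work of Knees \cite{Kn}, Frehse and L\"obach \cite{FL}, and Bul\'i\v cek, Frehse and Specovius-Neugebauer \cite{BFS}. That theory starts from interior and tangential $H^1$ estimates which propagate the regularity of the initial state. A periodic problem has no initial state, and Example \ref{exm:root} shows that the interior $H^1$ estimate is false for it. Existence and uniqueness properties of periodic responses are a classical subject, see \cite{Po,Kr,GM}. We know of no earlier result on their boundary values.

The proof has three steps. First, we test the flow rule with shifts in time and space, an idea of Frehse and Specovius-Neugebauer \cite{FS,BFS}. In the periodic problem this gives every tangential order of differentiability below $1/2$, which falls just short of a trace. Second, we pass the order $1/2$. When two solutions are compared, their plastic rates differ essentially only where their driving stresses agree, and a hole-filling argument over dyadic time scales turns this into a gain of regularity. Third, we take traces only of the tangential gradient and of the traction. The rest of the loop is recovered from them through a hysteresis operator of the type studied in \cite{Kr}.

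Section \ref{sec:fail} sets up the failure model and Section \ref{sec:pde} the state equation. Shapes and loads are specified in Section \ref{sec:dom}. Section \ref{sec:est} contains the uniform estimates, and Section \ref{sec:opt} derives graph compactness and the existence theorem from them. Section \ref{sec:sum} lists what remains open. The results quoted from the literature are stated in the appendix.

\section{Failure Probabilities and Objective Functionals for Hysteresis Loops}\label{sec:fail}

Time within a load cycle runs through $\T=\R/\mathbb Z$, and a dot denotes $\partial_t$. For a function $y$ of time we write
\[
\bar y=\int_0^1y\,dt,\qquad \tilde y=y-\bar y,\qquad |y|_\infty=\max_t|y(t)|.
\]
Let $\Sym$ be the space of symmetric $3\times3$ matrices. A component $\Omega\subset\R^3$ carries a temperature $T$, a displacement $u$, a stress $\sigma$ and an internal variable $p$. The latter takes values in a Euclidean space $Z$, and the plastic strain is $Bp$ for a linear map $B:Z\to\Sym$. The \emph{loop} at the point $x$ is
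\[
Y(x)=(\nabla\tilde u,\tilde\sigma,\tilde p)(\cdot,x)\in\X:=C(\T;\R^{3\times3}\times\Sym\times Z).
\]
It determines the elastic-plastic strain amplitude, for which we may take
\[
\varepsilon_a=\frac12\max_{s,t\in\T}\Big(\tfrac1E\sqrt{\tfrac32}\,|\dev(\sigma(t)-\sigma(s))|+\sqrt{\tfrac23}\,|Bp(t)-Bp(s)|\Big),
\]
with Young's modulus $E$. As in \cite{BG}, the local life $N_{sur}\in(0,\infty]$ is given by the Coffin--Manson--Basquin law and an Arrhenius factor:
\begin{equation}\label{eq:cmb}
\varepsilon_a=\frac{\sigma_f}{E}(2\mathcal N)^b+\varepsilon_f(2\mathcal N)^c,\qquad N_{sur}=e^{-Q(\max_tT-T_0)}\mathcal N .
\end{equation}
Here $\sigma_f,\varepsilon_f>0$, $b,c<0$, $Q$ and $T_0$ are constants. In the local Weibull model with shape parameter $m>0$, cracks form a Poisson process of intensity $mn^{m-1}N_{sur}^{-m}\,dn\,dA$, where $n$ counts the cycles. The probability of failure within $n$ cycles and the hazard rate are then
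\begin{equation}\label{eq:pof}
1-e^{-n^m\J_{LCF}(\Omega)}\quad\text{and}\quad mn^{m-1}\J_{LCF}(\Omega),\qquad\text{where }\ \J_{LCF}(\Omega)=\int_{\partial\Omega}N_{sur}^{-m}\,dA .
\end{equation}

\begin{defn}[Optimal Reliability, \cite{BG}]\label{def:rel}
A shape is optimally reliable (i) at a given $n$, (ii) in first stochastic order, or (iii) in instantaneous hazard, if it minimizes, respectively, the failure probability at that $n$, the failure probability at every $n$, or the hazard rate at every $n$.
\end{defn}

\begin{lem}\label{lem:model}
$N_{sur}^{-m}$ is a continuous function of $(T,Y)\in C(\T)\times\X$. For $T$ in a bounded set it is at most $C|Y|_\infty^{m/|c|}$.
\end{lem}
\begin{proof}
The amplitude $\varepsilon_a$ is a continuous seminorm on $\X$. By \eqref{eq:cmb}, the map $1/\mathcal N\mapsto\varepsilon_a$ is an increasing homeomorphism of $[0,\infty)$, and $1/(2\mathcal N)\le(\varepsilon_a/\varepsilon_f)^{1/|c|}$.
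\end{proof}

\section{The Thermomechanical Formulation of Cyclic Plasticity}\label{sec:pde}

Let $\partial\Omega$ be split into a clamped part $\partial\Omega_D$ and a loaded part $\partial\Omega_N$, and let $\nu$ be the outer normal. For constants $c_0\ge0$ and $\kappa>0$, the temperature is the periodic solution of
\begin{equation}\label{eq:heat}
c_0\dot T=\kappa\Delta T\ \text{ in }\Omega,\qquad \kappa\,\partial_\nu T=\eta\,(T_e-T)\ \text{ on }\partial\Omega .
\end{equation}
The elasticity tensor $\C$ is constant, symmetric and positive definite on $\Sym$. It acts on an arbitrary matrix through the symmetric part. With a thermal expansion tensor $\mathsf a\in\Sym$, equilibrium reads
\begin{equation}\label{eq:equi}
\begin{gathered}
\sigma=\C\big(\nabla u-Bp-(T-T_0)\mathsf a\big),\qquad \Div\sigma+f=0\ \text{ in }\Omega,\\
u=0\ \text{ on }\partial\Omega_D,\qquad \sigma\nu=g\ \text{ on }\partial\Omega_N .
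\end{gathered}
\end{equation}
Let $Z=Z_1\oplus\dots\oplus Z_l$ be an orthogonal sum. Let the hardening tensor $\HH$ be symmetric and positive definite on $Z$, and let $R_1,\dots,R_l\in C^2(\R)$ be positive. The driving stress and the yield radii are
\begin{equation}\label{eq:xi}
\xi=B^*\sigma-\HH p,\qquad r_i=R_i(T).
\end{equation}
The flow rule is
\begin{equation}\label{eq:flow}
|\xi_i|\le r_i,\qquad \dot p_i\cdot\xi_i=r_i|\dot p_i|\qquad(i=1,\dots,l).
\end{equation}
If $l=1$ and $B$ is the inclusion of the trace-free matrices in $\Sym$, this is von Mises plasticity. Other choices give Hill's criterion, multi-surface models with piecewise linear stress-strain curves, and single crystals with kinematic hardening on each slip system ($Z_i=\R$). For $l=0$ one has linear thermoelasticity.

\begin{defn}[Stabilized Cycle]
A stabilized cycle consists of $T\in H^1(\T;H^1(\Omega))$, $u\in H^1(\T;H^1_D(\Omega))$ and $p\in H^1(\T;L^2(\Omega))$ which satisfy \eqref{eq:heat}, \eqref{eq:equi} weakly and \eqref{eq:xi}, \eqref{eq:flow} almost everywhere. The index $D$ indicates a zero trace on $\partial\Omega_D$.
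\end{defn}

Stabilized cycles are in general not unique, because of residual stresses. We will see in Proposition \ref{prop:exist} that their loops are unique. These loops can be rough.

\begin{exm}[Failure of $H^2$ Regularity]\label{exm:root}
Take von Mises plasticity with $\HH=I$, $R_1=1$, $T_e=T_0$ and isotropic $\C$ of shear modulus $1/2$. Let $\Omega$ be a smooth domain which meets $\{x_3=1\}$ and has $\partial\Omega_D\subset\{x_3<0\}$. Identify the orthonormal matrices $(e_j\otimes e_3+e_3\otimes e_j)/\sqrt2$, $j=1,2$, with the complex numbers $1$ and $\mathrm i$. Let $\rho(x_3)$ be smooth and nondecreasing, with $\rho=0$ for $x_3\le0$, $\rho(1)=1$ and $\rho'(1)>0$. Put $\varsigma=\sqrt{(\rho^2-1)_+}$ and
\[
\sigma=\rho\, e^{2\pi\mathrm it},\quad \xi=\frac{\sigma}{1-\mathrm i\varsigma},\quad p=-\mathrm i\varsigma\xi,\quad u_1+\mathrm iu_2=\sqrt2\int_0^{x_3}(\sigma+p),\quad u_3=0 .
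\]
Then $\xi=\sigma-p$, $|\xi|=\min(\rho,1)$ and $\dot p=2\pi\varsigma\xi$. So this is a stabilized cycle for the smooth loads $f=-\Div\sigma$ and $g=\sigma\nu$. But $|\tilde p|=\varsigma$ behaves like $\sqrt{(x_3-1)_+}$. Hence $\tilde p(t)\notin H^1_{loc}$ and $\tilde u(t)\notin H^2_{loc}$ for every $t$.
\end{exm}

\section{$C^{2,1}$-Admissible Domains and Admissible Loads}\label{sec:dom}

Let $\Omega_b$ be a bounded, connected $C^{2,1}$ domain whose closure lies in an open ball $\Omega^{ext}$. Its clamped part is a nonempty union of components of $\partial\Omega_b$, and the other components form the loaded part. In \cite{BG} the clamped part is the boundary of an interior ball.

\begin{defn}[Admissible Domains]\label{def:dom}
Fix $K>0$. Let $U^{ad}_{2,1}$ be the set of diffeomorphisms $\Phi$ of $\overline{\Omega^{ext}}$ such that $\Phi$ and $\Phi^{-1}$ have $C^{2,1}$ norm at most $K$, with the $C^1$ topology. Let $\U\subset U^{ad}_{2,1}$ be nonempty and closed, and put $\OO=\{\Phi(\Omega_b):\Phi\in\U\}$. A shape is understood together with the image of the clamped part.
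\end{defn}

The set $\U$ is compact by the Arzel\`a--Ascoli theorem. Closed conditions include a prescribed volume and the $C^{4,\alpha}$ bounds of \cite{BG}.

\begin{defn}[Admissible Loads]\label{def:load}
The data may depend on $\Omega=\Phi(\Omega_b)$. We require $\eta\ge\eta_0$ for a constant $\eta_0>0$. The pull-backs
\begin{align*}
f\circ\Phi&\in H^2(\T;H^1(\Omega_b)),& g\circ\Phi&\in H^2(\T;H^{3/2}(\partial\Omega_b)),\\
T_e\circ\Phi&\in H^3(\T;H^{1/2}(\partial\Omega_b)),& \eta\circ\Phi&\in C^{0,1}(\partial\Omega_b)
\end{align*}
must be bounded in these spaces uniformly in $\Phi\in\U$, and continuous in $\Phi$ with respect to the $L^2$ norms.
\end{defn}

Restrictions of fixed smooth fields are admissible, and so is the traction exerted by a fixed smooth pressure. Continuity in $\Phi$ is used tacitly in the limit passage of \cite[Lemma 7.3]{BG}. It cannot be omitted: otherwise one could scale the loads by a positive function of the shape with infimum zero, and $\int_\Omega|u|^2$ would have no minimizer.

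\begin{defn}[Regular Fields]\label{def:reg}
Let $\mathcal B$ be a Banach space. A family $\omega_\Omega\in C(\overline\Omega;\mathcal B)$, $\Omega\in\OO$, is a \emph{regular field} if $\Phi\mapsto\omega_{\Phi(\Omega_b)}\circ\Phi$ is continuous from $\U$ to $C(\overline{\Omega_b};\mathcal B)$. Its values then form a compact set $\mathcal B_0\subset\mathcal B$.
\end{defn}

\section{Uniform Estimates for the Stabilized Cycle}\label{sec:est}

All constants in this section are independent of $\Phi\in\U$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\Omega$ for the product and norm of $L^2(\Omega)$, and $(\cdot,\cdot)$ and $\|\cdot\|$ for those of $L^2((0,1)\times\Omega)$.

\subsection{Estimates for the Heat Equation and the Elastic Response}

Let $\Psi:\overline{\Omega'}\to\overline\Omega$ be a $C^1$ diffeomorphism that respects the clamped parts. The map $V_\Psi y=|\det\nabla\Psi|^{1/2}\,y\circ\Psi$ is unitary from $L^2(\Omega)$ to $L^2(\Omega')$, and
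\[
V_\Psi\nabla w=\mathcal G_\Psi(w\circ\Psi),\qquad\text{where }\ \mathcal G_\Psi w'=|\det\nabla\Psi|^{1/2}\,\nabla w'\,(\nabla\Psi)^{-1}.
\]
The elasticity operator of $\Omega$ thus pulls back to $\mathcal G_\Phi^*\C\mathcal G_\Phi:W_D^{1,q}(\Omega_b)\to W_D^{1,q'}(\Omega_b)^*$. For $2\le q<\infty$ this operator is invertible by Theorem \ref{app:Lq}, and it is norm continuous in $\Phi$. As $\U$ is compact, the inverses are uniformly bounded. So the $W^{1,q}$ estimates, and likewise the Korn inequalities, hold with uniform constants. The constants of Theorem \ref{app:H} are uniform too, because the pulled-back coefficients are bounded in $C^{1,1}$.

Let $u^e,\sigma^e$ solve \eqref{eq:equi} with $p=0$, and put $\ell=B^*\sigma^e$.

\begin{lem}\label{lem:lin}
Problem \eqref{eq:heat} has a unique periodic solution, and
\[
\|T\|_{H^2(\T;H^2)}+\|u^e\|_{H^2(\T;H^3)}+\|\ell\|_{H^2(\T\times\Omega)}+\|r\|_{H^2(\T\times\Omega)}\le C,\qquad C^{-1}\le r_i\le C .
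\]
Moreover, $T\circ\Phi$ and $(\nabla u^e)\circ\Phi$ depend continuously on $\Phi$ in $C^1(\T;C(\overline{\Omega_b}))$.
\end{lem}
\begin{proof}
The $j$-th Fourier coefficient in time solves $2\pi\mathrm ijc_0T_j=\kappa\Delta T_j$ with the Robin condition. The real part of the associated form is $\kappa\int_\Omega|\nabla T_j|^2+\int_{\partial\Omega}\eta|T_j|^2$, which is uniformly coercive. So $T_j$ exists, is unique, and satisfies $\|T_j\|_{H^1}\le C\|T_{e,j}\|_{H^{1/2}}$. Theorem \ref{app:H} gives $\|T_j\|_{H^2}\le C(1+|j|)\|T_{e,j}\|_{H^{1/2}}$, and summation gives the bound for $T$. In particular $T$ and $\dot T$ are bounded and $\nabla T\in L^\infty(\T;L^6)$. The chain rule now gives the bounds for $r$. In \eqref{eq:equi} the temperature contributes a volume force in $H^2(\T;H^1)$ and a traction in $H^2(\T;H^{3/2})$. So Theorem \ref{app:H} bounds $u^e$ and $\ell$.

If $\Phi_n\to\Phi$, every weak limit of the pulled-back solutions solves the pulled-back problems for $\Phi$, whose solutions are unique. The last claim follows because $H^2(\T;H^2(\Omega_b))$ embeds compactly in $C^1(\T;C(\overline{\Omega_b}))$.
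\end{proof}

For $F\in L^2(\Omega;\R^{3\times3})$ put $PF=\nabla w$, where $w\in H^1_D$ solves $\langle\C\nabla w,\nabla\phi\rangle=\langle F,\nabla\phi\rangle$ for all $\phi\in H_D^1$. Then \eqref{eq:equi} and \eqref{eq:xi} become
\begin{equation}\label{eq:red}
\nabla u=\nabla u^e+P\C Bp,\qquad \sigma=\sigma^e-(\C-\C P\C)Bp,\qquad \xi=\ell-Ap,
\end{equation}
with $A=\HH+B^*(\C-\C P\C)B$. The operator $\C^{1/2}P\C^{1/2}$ is an orthogonal projection. Hence $A$ is self-adjoint on $L^2(\Omega;Z)$ and
\begin{equation}\label{eq:A}
0<a_0\le A\le a_1
\end{equation}
with material constants $a_0,a_1$. A change of variables gives
\begin{equation}\label{eq:P}
V_\Psi PV_\Psi^{-1}=\mathcal G_\Psi\,(\mathcal G_\Psi^*\C\mathcal G_\Psi)^{-1}\mathcal G_\Psi^* .
\end{equation}

\subsection{A Comparison Estimate without Initial Data}

The next lemma takes the place of Gronwall's inequality. Its last step is a form of Widman's hole-filling argument \cite{Wi}, applied to time scales.

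\begin{lem}\label{lem:key}
Let $A$ be self-adjoint on $L^2(\Omega;Z)$ with \eqref{eq:A}. There are $\gamma\in(0,\frac18]$ and $C$, depending only on $a_0,a_1,l$, with the following property. For $v,z\in H^1(0,1;L^2(\Omega;Z))$ put
\[
e=z+Av,\qquad D=\|\dot v\|,\qquad \Pi=\sum_i\int_0^1\!\!\int_\Omega|\dot v_i|\,|z_i|\,dx\,dt .
\]
Then $\|v(t)-v(s)\|_\Omega^2\le C\big(\|\dot e\|^2+D^{2-2\gamma}\Pi^\gamma\big)$ for all $s,t\in[0,1]$.
\end{lem}
\begin{proof}
Rescaling a subinterval to $[0,1]$ does not increase $\|\dot e\|$, $D$ or $\Pi$. So we may take $s=0$ and $t=1$. For a.e.\ $x$, the functions are absolutely continuous in time. For a closed interval $I$, let $y_I$ be the increment of $y$ over $I$. Let $\rho_I(y)$ be the maximal distance on $I$ between $y$ and its chord. Both are functions of $x$.

\emph{Step 1: one interval.} Fix $x$ and $i$, and drop the index $i$. We claim that
\begin{equation}\label{eq:one}
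|v_I||z_I|\le4\rho_I(z)|v_I|+4\rho_I(v)|z_I|+8\int_I|\dot v||z|\,dt .
\end{equation}
Assume $z_I\ne0$. Let $I_0\subset I$ be the set where the chord of $z$ has norm at most $\rho_I(z)+|z_I|/4$. It is an interval, possibly empty, and $|I_0|/|I|\le\frac12+2\rho_I(z)/|z_I|$. Outside $I_0$ we have $|z|\ge|z_I|/4$. Therefore
\[
|v_I|\le|v_{I_0}|+\int_{I\setminus I_0}|\dot v|\,dt\le\frac{|I_0|}{|I|}|v_I|+2\rho_I(v)+\frac4{|z_I|}\int_I|\dot v||z|\,dt,
\]
which gives \eqref{eq:one}. Sum \eqref{eq:one} over $i$ and integrate over $\Omega$. We have $a_0\|v_I\|_\Omega^2\le\langle v_I,e_I-z_I\rangle$ and $\|z_I\|_\Omega\le a_1\|v_I\|_\Omega+\|e_I\|_\Omega$. Young's inequality then yields
\begin{equation}\label{eq:two}
\|v_I\|_\Omega^2\le C\big(\|\rho_I(v)\|_\Omega^2+\|\rho_I(z)\|_\Omega^2+\|e_I\|_\Omega^2+\Pi_I\big),
\end{equation}
where $\Pi_I$ is the contribution of $I$ to $\Pi$.

\emph{Step 2: one scale.} Let $\mathcal I_k$ be the set of dyadic intervals of length $2^{-k}$. Let $c_I(y)$ be the difference between $y$ and its chord at the midpoint of $I$. Put
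\[
\E_k(y)=2^k\sum_{I\in\mathcal I_k}\|y_I\|_\Omega^2\le\|\dot y\|^2,\qquad d_k(y)=2^{k+2}\sum_{I\in\mathcal I_k}\|c_I(y)\|_\Omega^2 .
\]
The increments over the two halves of $I$ are $y_I/2\pm c_I(y)$, so $d_k=\E_{k+1}-\E_k$. For $I\in\mathcal I_k$, successive piecewise linear interpolation gives
\[
\rho_I(y)\le\sum_{j\ge0}\max\{|c_{I'}(y)|:I'\in\mathcal I_{k+j},\ I'\subset I\}.
\]
The Cauchy--Schwarz inequality with weights $2^{j/2}$ then shows that
\[
2^k\sum_{I\in\mathcal I_k}\|\rho_I(y)\|_\Omega^2\le C\sum_{j\ge0}2^{-j/2}d_{k+j}(y).
\]
Also $d_k(z)\le2a_1^2d_k(v)+2\|\dot e\|^2$. We sum \eqref{eq:two} over $\mathcal I_k$ and combine the result with $\E_k(v)\le D^2$:
\begin{equation}\label{eq:three}
\E_k(v)\le C_1\Big(\sum_{j\ge0}2^{-j/2}d_{k+j}(v)+\|\dot e\|^2+\min(2^k\Pi,D^2)\Big).
\end{equation}

\emph{Step 3: all scales.} For $0<\gamma\le\frac18$ the sum $\mathcal S=\sum_{k\ge0}4^{-\gamma k}\E_k(v)$ is finite. Summation by parts gives $\sum_k4^{-\gamma k}d_k(v)\le(4^\gamma-1)\mathcal S$. The minimum in \eqref{eq:three} is at most $2^{\gamma k}\Pi^\gamma D^{2-2\gamma}$. Multiplying \eqref{eq:three} by $4^{-\gamma k}$ and summing, we obtain
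\[
\mathcal S\le C_1\Big(\sum_{j\ge0}2^{-j/4}\Big)(4^\gamma-1)\,\mathcal S+C_\gamma\big(\|\dot e\|^2+D^{2-2\gamma}\Pi^\gamma\big).
\]
For small $\gamma$ the first term on the right is at most $\mathcal S/2$. Finally, $\|v(1)-v(0)\|_\Omega^2=\E_0(v)\le\mathcal S$.
\end{proof}

From now on we write $\lambda=(|\dot p_1|,\dots,|\dot p_l|)$.

\begin{prop}[Comparison of Two Cycles]\label{prop:comp}
Let $A$ be as in Lemma \ref{lem:key}. Let the triples $(p,\xi,r)$ and $(p',\xi',r')$ lie in $H^1(0,1;L^2(\Omega))$ and satisfy \eqref{eq:flow}, with $r_i,r_i'\le r_{\max}$. Put
\[
v=p'-p,\quad z=\xi'-\xi,\quad e=z+Av,\quad D=\|\dot v\|,\quad G=(\dot v,z)-(\lambda'-\lambda,r'-r).
\]
Then $G\ge0$ and
\[
\max_t\|\tilde v(t)\|_\Omega^2\le C\|\dot e\|^2+CD^{2-2\gamma}\big(D\|r'-r\|+\sqrt{DG}\big)^\gamma,
\]
where $C$ depends also on $r_{\max}$ and on a bound for $|\Omega|$. If $v$ is periodic, then $(\dot v,z)=(\dot v,e)$.
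\end{prop}
\begin{proof}
By \eqref{eq:flow}, the $i$-th term in the integrand of $G$ is
\[
G_i=(\lambda_ir_i'-\dot p_i\cdot\xi_i')+(\lambda_i'r_i-\dot p_i'\cdot\xi_i),
\]
and both brackets are nonnegative. The flow rule also gives $\lambda_i\xi_i=r_i\dot p_i$. Hence
\[
\lambda_i|z_i|^2\le\lambda_i(r_i'-r_i)^2+2r_i(\lambda_ir_i'-\dot p_i\cdot\xi_i').
\]
The same holds with the triples exchanged. As $|\dot v_i|\le\lambda_i+\lambda_i'$, it follows that
\begin{equation}\label{eq:pt}
|\dot v_i|\,\big(|z_i|-|r_i'-r_i|\big)_+^2\le2r_{\max}G_i .
\end{equation}
By Cauchy--Schwarz, $\Pi\le D\|r'-r\|+C\sqrt{DG}$, and Lemma \ref{lem:key} applies. For periodic $v$ we have $(\dot v,Av)=0$.
\end{proof}

\begin{prop}[Existence and Integrability]\label{prop:exist}
Every $\Omega\in\OO$ has a stabilized cycle, and all its stabilized cycles have the same loops $Y=Y_\Omega$. Each cycle satisfies $\|\dot Y\|\le C$ and, for every $q<\infty$,
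\begin{equation}\label{eq:Lq}
\sup_t\|(\nabla u,\sigma,p)(t)\|_{L^q(\Omega)}\le C_q .
\end{equation}
\end{prop}
\begin{proof}
Give $L^2(\Omega;Z)$ the product $\langle A\cdot,\cdot\rangle$. By \eqref{eq:red}, the flow rule is the sweeping process for the sets
\[
\mathcal C(t)=\{A^{-1}(\ell(t)-\zeta):|\zeta_i|\le r_i(t,\cdot)\text{ a.e.\ for all }i\}.
\]
These sets are nonempty, bounded, closed, convex and periodic in $t$. By Lemma \ref{lem:lin} they are uniformly Lipschitz in $t$ for the Hausdorff distance. By Theorem \ref{app:sweep}, the period map is nonexpansive on $\mathcal C(0)$ and has a fixed point, and every solution has $\|\dot p(t)\|_\Omega\le C$. With \eqref{eq:red} this bounds $\dot Y$. For two stabilized cycles, Proposition \ref{prop:comp} applies with $e=0$, $r'=r$ and $G=0$. So $\tilde p$ is unique, and with it $Y$.

For \eqref{eq:Lq} we use that the material is linear up to a bounded term, in the spirit of \cite{CE}. Inserting $p=\HH^{-1}(B^*\sigma-\xi)$ in \eqref{eq:equi} gives
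\[
\sigma=\C_\infty\big(\nabla u+B\HH^{-1}\xi-(T-T_0)\mathsf a\big),\qquad \C_\infty=(\C^{-1}+B\HH^{-1}B^*)^{-1}\ \text{ on }\Sym .
\]
The fields $\xi$, $T$ and $g$ are uniformly bounded. The force $f(t)$ is bounded in $L^6$, which embeds in $(W^{1,q'})^*$. The uniform $W^{1,q}$ estimate for the tensor $\C_\infty$ therefore bounds $\nabla u(t)$ in $L^q$. The bounds for $\sigma(t)$ and $p(t)$ follow.
\end{proof}

\subsection{Tangential Estimates beyond Half a Derivative}

Put $Q_\rho=(-\rho,\rho)^2\times(0,\rho)$ and $S=(-\frac14,\frac14)^2\times\{0\}$. Choose finitely many $C^{2,1}$ charts $\chi_b$, defined near $[-4,4]^3$, such that $\chi_b(y)\in\Omega_b$ exactly when $y_3>0$ and the sets $\chi_b(S)$ cover $\partial\Omega_b$. Fix one of them and set $\chi=\Phi\circ\chi_b$.

Let $\zeta\in C_c^\infty((-4,4)^3)$ equal $1$ on $[-3,3]^3$, and let $\psi_h$ be the flow of $\zeta e_j$ for $j=1$ or $j=2$. The maps $\Psi_h=\chi\circ\psi_h\circ\chi^{-1}$, extended by the identity, form a group of diffeomorphisms of $\overline\Omega$. Hence $U_h=V_{\Psi_h}$ is a unitary group on $L^2(\Omega)$. Write $\delta_h=U_h-1$, so that $\delta_h^*\delta_h=2-U_h-U_{-h}$. The generator is $X\cdot\nabla+\frac12\Div X$ for a vector field $X$ that is bounded in $C^{1,1}$. Therefore
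\begin{equation}\label{eq:diff}
\|\delta_hy\|_\Omega\le C|h|\,\|y\|_{H^1},\qquad\|\delta_h^*\delta_hy\|_\Omega\le Ch^2\|y\|_{H^2}.
\end{equation}
The curve $h\mapsto\nabla\Psi_h\in L^\infty(\Omega)$ is uniformly of class $C^{1,1}$ for $|h|\le1$. By \eqref{eq:P}, so is $P_h=U_hPU_{-h}$ in operator norm. The identity $P_{h+k}=U_kP_hU_{-k}$ extends this to all $h$. For $A_h=U_hAU_{-h}$ and all $h,k\in\R$ we conclude that
\begin{equation}\label{eq:comm}
\|P_h-P\|_{op}+\|A_h-A\|_{op}\le C|h|,\qquad\|A_{h+k}-A_h-A_k+A\|_{op}\le C|hk| .
\end{equation}
For $y\in L^2(\T\times\Omega)$ and $0\le\theta\le1$ let $[y]_\theta=\|y\|+\sup_{h\ne0}|h|^{-\theta}\|\delta_hy\|$. We will use the Marchaud-type inequality
\begin{equation}\label{eq:march}
|(\delta_hy,y')|\le C_\theta|h|^{2\theta}[y]_\theta[y']_\theta\qquad(0\le\theta<\tfrac12).
\end{equation}
To prove it, note that $\phi(h)=(\delta_hy,y')$ is bounded and that $\phi(2h)-2\phi(h)=(\delta_hy,\delta_{-h}y')$. Now insert this in $\phi(h)=\sum_{j\ge0}2^{-j-1}\big(2\phi(2^jh)-\phi(2^{j+1}h)\big)$.

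\begin{thm}[Tangential Regularity]\label{thm:tan}
With $\beta=\gamma/48$, the loops satisfy
\[
[Y]_{1/2+3\beta}+[\dot Y]_{1/2-\beta}\le C .
\]
\end{thm}
\begin{proof}
Let $\tau_sy=y(\cdot+s)$ be the shift in time, and put $\|y\|_A^2=(y,Ay)$. For periodic $y\in H^1(\T;L^2)$ we have $(\dot y,Ay)=0$, and hence
\begin{equation}\label{eq:corr}
(\dot y,A\tau_sy)=s\|\dot y\|_A^2-\mu_y(s),\qquad\mu_y(s):=\frac12\int_0^s\|\tau_{s'}\dot y-\dot y\|_A^2\,ds' .
\end{equation}
Since $|U_h\xi_i|\le U_hr_i$, the function
\[
\Gamma(s,h)=(\lambda,\tau_sU_hr)-(\dot p,\tau_sU_h\xi)
\]
is nonnegative on $\R^2$. It vanishes at the origin by \eqref{eq:flow}.

\emph{Step 1: shifts in time.} By \eqref{eq:red} and \eqref{eq:corr},
\[
\Gamma(s,0)+\mu_p(s)=(\lambda,\tau_sr)-(\dot p,\tau_s\ell)+s\|\dot p\|_A^2 .
\]
The right side has a uniformly bounded second derivative in $s$ by Lemma \ref{lem:lin}. On the left, $\Gamma(\cdot,0)$ is $C^1$ and has the minimum $0$ at $s=0$, while $\mu_p(0)=\mu_p'(0)=0$. Taylor's formula gives
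\begin{equation}\label{eq:time}
\Gamma(s,0)+\mu_p(s)\le Cs^2 .
\end{equation}
For $s\ge0$ both terms on the left are nonnegative.

\emph{Step 2: shifts in time and space.} Let $0<|h|\le1$, $v=\delta_hp$ and $z=\delta_h\xi$. Then
\[
e:=z+Av=\delta_h\ell-(A_h-A)U_hp,\qquad\|\dot e\|\le C|h| .
\]
Put $G(s)=(\dot v,\tau_se)-(\delta_h\lambda,\tau_s\delta_hr)$. We have
\[
2\Gamma(s,0)-\Gamma(s,h)-\Gamma(s,-h)=(\delta_h\lambda,\tau_s\delta_hr)-(\dot v,\tau_sz)=(\dot v,A\tau_sv)-G(s).
\]
Use $\Gamma\ge0$, \eqref{eq:corr}, the bound $\mu_v\le4(a_1/a_0)\mu_p$, and \eqref{eq:time}. This yields
\begin{equation}\label{eq:rate}
a_0s\|\dot v\|^2\le Cs^2+G(s)\qquad(s>0).
\end{equation}

\emph{Step 3: every order below $1/2$.} Suppose that $[\dot p]_\theta\le C$ for some $\theta\in[0,\frac12)$. This holds for $\theta=0$. We claim that
\begin{equation}\label{eq:G}
|G(s)|\le C|h|^{1+2\theta}\qquad\text{for all }s .
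\end{equation}
Since $\dot v$ has mean zero in time, the mean $\bar p$ drops out of $G(s)$, and
\[
G(s)=(\dot p,\tau_s\delta_h^*\delta_h\ell)-(\lambda,\tau_s\delta_h^*\delta_hr)-(\delta_h\dot p,\tau_sy),\qquad y=(A_h-A)U_h\tilde p .
\]
The first two terms are $O(h^2)$ by \eqref{eq:diff}. For the third, observe that
\[
\delta_ky=(A_{h+k}-A_h-A_k+A)U_{h+k}\tilde p+(A_h-A)U_h\delta_k\tilde p .
\]
Poincar\'e's inequality in time gives $[\tilde p]_\theta\le[\dot p]_\theta$. So $[y]_\theta\le C|h|$ by \eqref{eq:comm}, and \eqref{eq:march} proves \eqref{eq:G}.

Taking $s=|h|^{1/2+\theta}$ in \eqref{eq:rate} now gives $[\dot p]_{1/4+\theta/2}\le C$. The iterates of $\theta\mapsto\frac14+\frac\theta2$ increase to $\frac12$. Thus $[\dot p]_\theta\le C_\theta$ and \eqref{eq:G} hold for every $\theta<\frac12$.

\emph{Step 4: beyond $1/2$.} The triple $U_h(p,\xi,r)$ again satisfies \eqref{eq:flow}. Compare it with $(p,\xi,r)$ by Proposition \ref{prop:comp}. Here $D\le C|h|^\theta$, $G=G(0)\le C|h|^{1+2\theta}$ and $\|\delta_hr\|+\|\dot e\|\le C|h|$. Consequently
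\[
\|\delta_h\tilde p\|^2\le Ch^2+C|h|^{2\theta(1-\gamma)+\gamma(1+3\theta)/2}.
\]
The last exponent tends to $1+\gamma/4$ as $\theta\uparrow\frac12$. Fix $\theta$ so that it exceeds $1+\gamma/8=1+6\beta$. This proves both bounds for $\tilde p$. They pass to $\nabla\tilde u$ and $\tilde\sigma$ by \eqref{eq:red}, Lemma \ref{lem:lin} and the identity $\delta_hP=P\delta_h+(P_h-P)U_h$.
\end{proof}

\subsection{Boundary Values of the Loops}

We first consider a single material point. An \emph{input} is a triple $(M,a,r)$, where $M$ is symmetric and positive definite on $Z$, $a\in C(\T;Z)$ and $r\in C(\T;(0,\infty)^l)$. Inputs carry the topology of uniform convergence. A \emph{response} is a continuous $p:\T\to Z$ of bounded variation such that $\xi=a-Mp$ satisfies
\begin{equation}\label{eq:bv}
|\xi_i|\le r_i,\qquad\int_\T\xi\cdot dp\ge\sum_i\int_\T r_i\,|dp_i| .
\end{equation}
These conditions force $\xi_i\cdot dp_i=r_i|dp_i|$ as measures. The variation bound in the next proof is the usual one for the play operator \cite{Kr}.

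\begin{lem}\label{lem:play}
The inputs that have a response form a closed subset of the set of inputs. On this subset, $\tilde p$ is a single-valued continuous function of the input with values in $C(\T;Z)$, and $|\tilde p|_\infty\le2|M^{-1}|(|a|_\infty+|r|_\infty)$.
\end{lem}
\begin{proof}
The bound follows from $p=M^{-1}(a-\xi)$.

Let $p,p'$ be responses to the same input, and put $v=p'-p$ and $z=-Mv$. Use $t+\Var_{[0,t]}(p,p')$ as a new time. Then $p$ and $p'$ are Lipschitz and satisfy \eqref{eq:flow} a.e. The pointwise inequality \eqref{eq:pt} gives $\sum_i\int|\dot v_i||z_i|^2\le C\int\dot v\cdot z=0$. So $\dot v_i=0$ a.e.\ on $\{z_i\ne0\}$. On the other hand, $\dot z_i=0$ a.e.\ on $\{z_i=0\}$. Hence $\dot v\cdot M\dot v=-\dot v\cdot\dot z=0$ a.e., and $v$ is constant.

Now let $(M_n,a_n,r_n)$ converge to an input $(M,a,r)$, and let $p_n$ be responses. They are uniformly bounded. Let $r_*>0$ be a lower bound for all $r_{n,i}$. Choose a smooth periodic $a_*$ with $|a_n-a_*|_\infty\le r_*/2$ for large $n$. Since $\int M_np_n\cdot dp_n=0$,
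\[
r_*\Var p_n\le\int_\T a_n\cdot dp_n\le\frac{r_*}2\Var p_n+|\dot a_*|_\infty|p_n|_\infty .
\]
Thus the variations are bounded. For an interval $I=[s,t]$,
\begin{align*}
\tfrac12\big|M_n^{1/2}(p_n(t)-p_n(s))\big|^2&=\int_I\big(a_n-a_n(s)+\xi_n(s)-\xi_n\big)\cdot dp_n\\
&\le C(\osc_Ia_n+\osc_Ir_n),
\end{align*}
because $(\xi_{n,i}(s)-\xi_{n,i})\cdot dp_{n,i}\le(r_{n,i}(s)-r_{n,i})|dp_{n,i}|$. So the $p_n$ are equicontinuous. Along a uniformly convergent subsequence the measures $dp_n$ converge weakly. The left integral in \eqref{eq:bv} then converges and the right side is lower semicontinuous, so the limit is a response. By uniqueness, the whole sequence $\tilde p_n$ converges.
\end{proof}

\begin{thm}[Boundary Values]\label{thm:trace}
For almost every $x\in\partial\Omega$ there is a loop $Y(x)\in\X$ such that
\begin{equation}\label{eq:trace}
\lim_{\rho\to0}\fint_{\Omega\cap B_\rho(x)}|Y(x')-Y(x)|_\infty\,dx'=0 .
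\end{equation}
For every $q<\infty$ we have $\|Y\|_{L^q(\partial\Omega;\X)}\le C_q$.
\end{thm}
\begin{proof}
In the chart $\chi$ put
\[
\hat u=\tilde u\circ\chi,\qquad\Sigma=(\tilde\sigma\circ\chi)\cof\nabla\chi,\qquad W=(\partial_1\hat u,\partial_2\hat u,\Sigma e_3).
\]

\emph{Step 1: $W$ is regular in all directions.} By the Piola identity and equilibrium, $\partial_3W=\partial_1F_1+\partial_2F_2+F_0$ in the sense of distributions, where
\[
F_1=(\partial_3\hat u,0,-\Sigma e_1),\quad F_2=(0,\partial_3\hat u,-\Sigma e_2),\quad F_0=(0,0,-\det\nabla\chi\;\tilde f\circ\chi).
\]
On $Q_2$ and for $|h|\le1$, the flow $\psi_h$ is a translation. Moreover $\det\nabla\Psi_h=1+O(h)$, and $\nabla\chi$ is Lipschitz. By Theorem \ref{thm:tan}, the differences of $W,F_1,F_2$ with step $he_1$ or $he_2$ are therefore $O(|h|^\theta)$ in $L^2(\T\times Q_2)$, where $\theta=\frac12+3\beta$.

Let $W^\epsilon$ be the mollification of $W$ in $(y_1,y_2)$ at scale $\epsilon\le\frac14$. In $L^2(\T\times Q_{3/2})$ we then have $W-W^\epsilon=O(\epsilon^\theta)$ and $\nabla W^\epsilon=O(\epsilon^{\theta-1})$; for $\partial_3W^\epsilon$ this uses the equation above. For $h\in\R^3$ with $h_3\ge0$ and $|h|\le\frac14$, the choice $\epsilon=|h|$ gives
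\[
\|W(\cdot+h)-W\|_{L^2(\T\times Q_1)}\le C|h|^{1/2+3\beta}.
\]
The same argument applies to $\dot W$ with the exponent $\frac12-\beta$. A function $w$ of mean zero satisfies $|w|_\infty^2\le2\|w\|_{L^2(\T)}\|\dot w\|_{L^2(\T)}$. Hence
\begin{equation}\label{eq:nik}
\int_{Q_1}|W(y+h)-W(y)|_\infty^2\,dy\le C|h|^{1+2\beta}.
\end{equation}

\emph{Step 2: the trace of $W$.} For $y_0\in S$ and $j\ge4$ let $K_j=y_0+Q_{2^{-j}}$, and put
\[
W_j(y_0)=\fint_{K_j}W\,dy,\qquad o_j(y_0)^2=\fint_{K_j}\fint_{K_j}|W(y)-W(y')|_\infty^2\,dy\,dy' .
\]
A given point lies in $K_j$ only for a set of $y_0$ of area at most $C4^{-j}$. So Fubini's theorem and \eqref{eq:nik} give
\[
\int_So_j^2\,dy_0\le C\,2^{6j}\,2^{-2j}\,2^{-3j}\,2^{-(1+2\beta)j}=C\,2^{-2\beta j}.
\]
Thus $\sum_jo_j<\infty$ a.e. Since $|W_{j+1}-W_j|_\infty\le Co_j$, the averages $W_j(y_0)$ converge for a.e.\ $y_0$, uniformly in time, to some $W^\partial(y_0)$, and
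\begin{equation}\label{eq:leb}
\fint_{K_j}|W(y)-W^\partial(y_0)|_\infty\,dy\to0 .
\end{equation}
Let $q\ge2$. By \eqref{eq:Lq} with the exponent $3q/\beta$ and H\"older's inequality, $|W_j(y_0)|_\infty\le C_q2^{\beta j/q}$ for all $y_0$. Interpolating between $L^2(S)$ and $L^\infty(S)$ bounds $W_{j+1}-W_j$ in $L^q(S;C(\T))$ by $C_q2^{-2\beta j/q}2^{\beta j/q}$. Summation gives
\begin{equation}\label{eq:approx}
\|W^\partial-W_j\|_{L^q(S;C(\T))}\le C_q2^{-\beta j/q},\qquad\|W^\partial\|_{L^q(S;C(\T))}\le C_q .
\end{equation}

\emph{Step 3: $W$ determines the loop.} Fix a point $y$ at which the fields are absolutely continuous in time and the constitutive relations hold. Almost every point has this property. Put $J=\nabla\chi(y)$ and $\mathsf n=(\cof J)e_3$. As $J^{-\top}e_3$ is parallel to $\mathsf n$,
\[
\nabla\tilde u=\partial_1\hat u\otimes J^{-\top}e_1+\partial_2\hat u\otimes J^{-\top}e_2+w\otimes\mathsf n
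\]
for some $w(t)\in\R^3$. The map $Lw=\operatorname{sym}(w\otimes\mathsf n)$ is injective, and $L^*\tilde\sigma=\tilde\sigma\mathsf n=\Sigma e_3$. Insert $\tilde\sigma=\C(\nabla\tilde u-B\tilde p-\tilde T\mathsf a)$ in the last identity. Since $L^*\C L$ is invertible, we can solve for $w$. This expresses $\nabla\tilde u$ and $\tilde\sigma$ linearly in terms of $(W,\tilde T,\tilde p)$, with coefficients that are continuous in $J$. In particular,
\[
\tilde\xi=a-M\tilde p,\qquad M=\HH+B^*\big(\C-\C L(L^*\C L)^{-1}L^*\C\big)B\ge\HH,
\]
where $a$ is linear in $(W,\tilde T)$. Hence $\tilde p-M^{-1}\bar\xi$ is a response to the input $(M,a,R(T))$. The unknown mean $\bar\xi$ enters only as an additive constant. By Lemma \ref{lem:play},
\begin{equation}\label{eq:Theta}
Y(\chi(y))=\Theta\big(\nabla\chi(y),\,T(\cdot,\chi(y)),\,W(y)\big)
\end{equation}
for a continuous map $\Theta$ from a closed subset of $GL(3)\times C(\T)\times C(\T;\R^9)$ to $\X$. This map depends only on the material. It satisfies $|\Theta|_\infty\le C(1+|W|_\infty)$ when its first two arguments lie in a compact set. By Lemma \ref{lem:lin}, one compact set serves for all shapes.

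\emph{Step 4: the trace of $Y$.} Let $y_0$ satisfy \eqref{eq:leb}, and put
\[
\mathsf d_0=\big(\nabla\chi(y_0),T(\cdot,\chi(y_0)),W^\partial(y_0)\big).
\]
Write $\mathsf d(y)$ for the argument of $\Theta$ in \eqref{eq:Theta}. The average of $|\mathsf d(y)-\mathsf d_0|$ over $K_j$ tends to zero. So $\mathsf d_0$ lies in the closed domain of $\Theta$, and we define $Y(\chi(y_0))=\Theta(\mathsf d_0)$. By continuity and linear growth, for each $\epsilon>0$ there is a constant $C_{\epsilon,y_0}$ with
\[
|\Theta(\mathsf d(y))-\Theta(\mathsf d_0)|_\infty\le\epsilon+C_{\epsilon,y_0}|\mathsf d(y)-\mathsf d_0| .
\]
For small $\rho$, the set $\Omega\cap B_\rho(\chi(y_0))$ lies in some $\chi(K_j)$ of comparable measure. Averaging therefore proves \eqref{eq:trace}. The $L^q$ bound follows from \eqref{eq:approx}.
\end{proof}

By \eqref{eq:trace}, the boundary values do not depend on the charts or on the map $\Phi$ that represents $\Omega$. They are the classical values wherever the loops are continuous up to the boundary.

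\section{Existence of Optimal Shapes}\label{sec:opt}

\begin{notation}
Let $\omega$ be a regular field with compact range $\mathcal B_0$. For integrands $\F_{vol},\F_{sur}:\mathcal B_0\times\X\to\R\cup\{+\infty\}$ we consider the local cost functional
\begin{equation}\label{eq:J}
\J(\Omega)=\int_\Omega\F_{vol}\big(\omega_\Omega(x),Y_\Omega(x)\big)\,dx+\int_{\partial\Omega}\F_{sur}\big(\omega_\Omega(x),Y_\Omega(x)\big)\,dA .
\end{equation}
\end{notation}

\begin{lem}[Compactness of the Graph]\label{lem:graph}
Every sequence in $\U$ has a convergent subsequence. If $\Phi_n\to\Phi$ in $\U$, $\Omega_n=\Phi_n(\Omega_b)$ and $\Omega=\Phi(\Omega_b)$, then for every $q<\infty$
\[
Y_{\Omega_n}\circ\Phi_n\to Y_\Omega\circ\Phi\qquad\text{in }L^q(\Omega_b;\X)\text{ and in }L^q(\partial\Omega_b;\X).
\]
\end{lem}
\begin{proof}
The first statement is the compactness of $\U$. For the second, choose stabilized cycles on $\Omega_n$ and $\Omega$. Transport them, together with the data and operators, to $\Omega_b$ by $V_{\Phi_n}$ and $V_\Phi$, and keep the notation. The transport preserves \eqref{eq:flow} and \eqref{eq:A}. By \eqref{eq:P}, $P_n\to P$ and $A_n\to A$ in operator norm. By Lemma \ref{lem:lin}, $\ell_n\to\ell$ and $r_n\to r$ in $H^1(\T;L^2)$.

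Apply Proposition \ref{prop:comp} to $(p,\xi,r)$ and $(p_n,\xi_n,r_n)$. Here $e=\ell_n-\ell-(A_n-A)p_n$ tends to zero in $H^1(\T;L^2)$. The rates are bounded, so $G\to0$. Hence $\tilde p_n\to\tilde p$ in $C(\T;L^2)$. By \eqref{eq:red}, the difference $y_n=Y_{\Omega_n}\circ\Phi_n-Y_\Omega\circ\Phi$ tends to zero in $C(\T;L^2(\Omega_b))$. By \eqref{eq:Lq} it does so in every $C(\T;L^q(\Omega_b))$. Each component of $y_n(\cdot,x)$ vanishes at some time, so for $q\ge2$
\[
\int_{\Omega_b}|y_n|_\infty^q\,dx\le C\int_\T\!\int_{\Omega_b}|y_n|^{q-1}|\dot y_n|\,dx\,dt\le C\|y_n\|_{L^{2q-2}}^{q-1}\|\dot y_n\|\to0 .
\]
The same inequality shows that each $Y_\Omega$ lies in $L^q(\Omega;\X)$.

For the boundary, fix a chart $\chi_b$. Form $W_n$ and $W$ with $\Phi_n\circ\chi_b$ and $\Phi\circ\chi_b$. We have just seen that $W_n\to W$ in $C(\T;L^2(Q_1))$. So for fixed $j$ the averages $W_{n,j}$ converge to $W_j$ uniformly on $\T\times S$. Since \eqref{eq:approx} is uniform in $n$, it follows that $W_n^\partial\to W^\partial$ in $L^2(S;C(\T))$. The other two arguments of $\Theta$ converge uniformly. Hence the boundary loops converge in measure. They are bounded in every $L^q$ by Theorem \ref{thm:trace}, and so they converge in every $L^q$.
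\end{proof}

In particular, $\tilde u(\cdot,x)$ is a regular field, because $W^{1,4}$ embeds in the continuous functions. By Lemma \ref{lem:lin}, so are $T(\cdot,x)$ and the elastic stress $\sigma^e(\cdot,x)$. The position $x$ is one as well, and $\omega$ may combine all of these.

\begin{lem}[Continuity of Local Cost Functionals]\label{lem:cont}
Consider the map $\Phi\mapsto\J(\Phi(\Omega_b))$ on $\U$.
\begin{itemize}
\item[(i)] It is lower semicontinuous if both integrands are lower semicontinuous and bounded below.
\item[(ii)] It is finite and continuous if both integrands are continuous and bounded in modulus by $C(1+|Y|_\infty)^q$ for some $q<\infty$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\Phi_n\to\Phi$, and pull both integrals back to $\Omega_b$. The densities are $|\det\nabla\Phi_n|$ and $|(\cof\nabla\Phi_n)\nu|$, and they converge uniformly. By Lemma \ref{lem:graph} and Definition \ref{def:reg}, every subsequence has a further subsequence along which the arguments of the integrands converge a.e.\ in $\Omega_b$ and a.e.\ on $\partial\Omega_b$. Fatou's lemma gives (i). In case (ii) the integrands are bounded in $L^2$, so Vitali's theorem applies.
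\end{proof}

\begin{thm}[Optimal Shapes in Cyclic Thermo-Elastoplasticity]\label{thm:main}
Let the shapes and loads be as in Definitions \ref{def:dom} and \ref{def:load}, and let the state equation be \eqref{eq:heat}--\eqref{eq:flow}. Suppose that the integrands of \eqref{eq:J} are either lower semicontinuous and bounded below, or continuous and of polynomial growth in $Y$. Then $\J$ is well defined on $\OO$ and does not depend on the choice of the stabilized cycle. There is a shape $\Omega^*\in\OO$ with
\[
\J(\Omega^*)\le\J(\Omega)\qquad\text{for all }\Omega\in\OO .
\]
In the second case $\J$ is bounded on $\OO$.
\end{thm}
\begin{proof}
Proposition \ref{prop:exist} and Theorem \ref{thm:trace} determine $Y_\Omega$ a.e.\ in $\Omega$ and a.e.\ on $\partial\Omega$. By Lemma \ref{lem:cont}, the cost is lower semicontinuous on the compact set $\U$. In the second case it is finite and continuous there.
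\end{proof}

\begin{cor}[Optimal Reliability without Neuber's Rule]
For every $m>0$ and all material constants in \eqref{eq:cmb}, the functional $\J_{LCF}$ of the stabilized elastoplastic cycle is bounded on $\OO$. There is a single shape in $\OO$ that is optimally reliable in all three senses of Definition \ref{def:rel}.
\end{cor}
\begin{proof}
By Lemma \ref{lem:model}, Theorem \ref{thm:main} applies with $\omega_\Omega(x)=T(\cdot,x)$. Both quantities in \eqref{eq:pof} are increasing functions of $\J_{LCF}$.
\end{proof}

\begin{rem}[The Thermoelastic Case]\label{rem:BG}
Let $\U$ be the $C^{4,\alpha}$ class of \cite{BG}. Take the isotropic material and the stationary data of that paper, depending continuously on the shape. Set $c_0=0$ and multiply $f$, $g$ and $T_e-T_0$ by $\sin^2\pi t$. These loads are admissible, and $(T,u^e)$ at $t=\frac12$ is the state considered in \cite{BG}. By \cite[Theorem 6.13]{BG} it is uniformly bounded in $C^{2,\phi}\times C^{3,\varphi}$ for some $\phi,\varphi>0$. Lemma \ref{lem:lin} and the Arzel\`a--Ascoli theorem then show that
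\[
\omega=(x,T,\nabla T,\nabla^2T,u^e,\nabla u^e,\nabla^2u^e,\nabla^3u^e)\big|_{t=1/2}
\]
is a regular field. For continuous integrands that depend on $\omega$ alone, Theorem \ref{thm:main} is therefore \cite[Theorem 7.5]{BG}. For $l\ge1$ the same arguments may be combined with the plastic loop, for instance in a notch support factor computed from the elastic stress gradient. By Example \ref{exm:root}, the higher derivatives of the elastoplastic displacement itself have no such bounds.
\end{rem}

\section{Summary and Outlook}\label{sec:sum}

Optimally reliable shapes exist when fatigue life is computed from the stabilized cycle of a thermo-elastoplastic body. The analytic basis is the tangential estimate of Theorem \ref{thm:tan}. It gives the hysteresis loops boundary values that are stable under changes of the shape.

Several restrictions remain. As in \cite{BG}, the shapes obey an a priori bound, the clamped and loaded parts of the boundary do not touch, and the mechanical fields do not act back on the temperature. The mean stress of the stabilized cycle is not an admissible argument of the cost, since the periodic problem does not determine it. Our proof also uses that $A$ is linear and independent of time. It therefore covers neither temperature-dependent elastic moduli nor nonlinear hardening of Armstrong--Frederick type. Finally, we do not know the best exponent in Theorem \ref{thm:tan}.

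\appendix
\section{Appendix}

In the first two statements, $\Omega\subset\R^3$ is a bounded connected domain and $\partial\Omega_D$ is a union of components of its boundary.

\begin{thm}[{\cite[Theorem 4.18]{McL}}]\label{app:H}
Let $j\in\{0,1\}$ and let $\Omega$ be of class $C^{j+1,1}$. Consider a second order system in divergence form with $C^{j,1}$ coefficients whose form satisfies G\aa rding's inequality on $H^1(\Omega)$. Let $w\in H^1_D$ be a weak solution with right-hand side $f\in H^j(\Omega)$ and conormal derivative $g\in H^{j+1/2}(\partial\Omega\setminus\partial\Omega_D)$. Then
\[
\|w\|_{H^{j+2}}\le C\big(\|w\|_{H^1}+\|f\|_{H^j}+\|g\|_{H^{j+1/2}}\big).
\]
The constant depends on $\Omega$, the G\aa rding constants and the $C^{j,1}$ norms of the coefficients.
\end{thm}

\begin{thm}\label{app:Lq}
Let $\Omega$ be of class $C^1$, let $\partial\Omega_D\ne\emptyset$, and let $\C$ be constant, symmetric and positive definite on $\Sym$. For $2\le q<\infty$, the map $w\mapsto\langle\C\nabla w,\nabla\cdot\rangle$ is an isomorphism from $W_D^{1,q}$ onto $(W_D^{1,q'})^*$.
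\end{thm}

For $q=2$ this is Korn's inequality. The $W^{1,q}$ estimates for the pure displacement and pure traction problems can be found in \cite[Section 6]{Sh}. A cut-off function that separates the two parts of the boundary reduces the statement to these cases. The resulting lower order terms are controlled by Sobolev embedding, first for $q\le6$ and then for all $q$.

\begin{thm}[Moreau \cite{Mo}, Browder \cite{Br}]\label{app:sweep}
Let $\mathcal C(t)$ be nonempty closed convex subsets of a Hilbert space that are Lipschitz in $t$ for the Hausdorff distance. For each $p(0)\in\mathcal C(0)$ there is a unique absolutely continuous $p$ with $p(t)\in\mathcal C(t)$ such that $-\dot p(t)$ lies in the normal cone of $\mathcal C(t)$ at $p(t)$ for a.e.\ $t$. It is Lipschitz with the same constant as $\mathcal C$, and the distance between two solutions is nonincreasing. Moreover, every nonexpansive self-map of a nonempty bounded closed convex subset of a Hilbert space has a fixed point.
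\end{thm}

\end{document}
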